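# Lower bounds for MCMC algorithms that generate sparse digraphs with fixed transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generation of uniformly random digraphs with given in-degrees, out-degrees, number of mutual dyads and number of transitive triples. When simple swaps fail to connect such a space, Markov chain Monte Carlo (MCMC) algorithms either make larger moves or visit invalid graphs at a penalty. We construct $N$-node inputs, with degrees bounded by a very large absolute constant, on which both remedies fail. Any degree-preserving path to a non-isomorphic valid graph must change $\Omega(N)$ arcs at once or lose $\Omega(N)$ transitive triples. Now suppose a chain makes smaller moves, and its penalty is any function of the two counts that does not favour a wrong number of mutual dyads. Then it either retains only a fraction $N^{-\Omega(N)}$ of its iterations or, from a randomly relabelled input, needs $N^{\Omega(N)}$ iterations to find a non-isomorphic valid graph. We also show that Tao's algorithm, extended to fix transitivity, has worst-case mixing time $N^{\Theta(N)}$ at this degree bound. The proofs rest on a family of partial orders whose degree sequences force them to be covering spaces.

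**Keywords:** *MCMC, adjacency matrix, transitivity, mixing time, partial order, property (T)*

## 1 Introduction

A standard way to test a network model is to compare an observed digraph with uniformly random digraphs sharing some of its statistics. For social networks one usually fixes the in-degrees, the out-degrees and the number $M$ of mutual dyads. Tao (2016) calls this Problem URCM0. A natural next statistic is the transitivity $\tau$, the number of ordered triples with $x\to y$, $y\to z$ and $x\to z$. We call the problem with $\tau$ also fixed Problem URCMT0.

Small swaps do not always connect the valid graphs. McDonald *et al.* (2007) therefore let the chain visit invalid graphs, subject to a penalty. Tao pointed out that this trades rejection against coverage: a weak penalty wastes iterations, while a strong one may trap the chain. His algorithm instead makes moves of unlimited size between valid graphs. He noted that it extends to transitivity, and left open whether the extension is efficient. Nishimura (2017), working with undirected triangle counts, asked whether the failure of swaps also limits biased samplers.

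We settle both questions for digraphs in the worst case. There are constants $\Delta$ and $c>0$ such that, for every large $N$, some $N$-node digraph $A$ with degrees at most $\Delta$ has the following properties. Almost no valid graph is isomorphic to $A$, and yet:

- No degree-preserving path reaches a non-isomorphic valid graph if it changes at most $cN$ entries per step and keeps $\tau$ within $cN$ of its target (Theorem 1).
- For chains with steps of that size, the trade-off between rejection and coverage costs a factor $N^{cN}$. This holds for every penalty depending only on $M$ and $\tau$ that does not favour a wrong $M$ (Theorem 2).
- Tao's algorithm needs $\Omega(N^{cN})$ iterations to find a non-isomorphic valid graph (Theorem 3).

These orders are best possible. The graphs have $O(N)$ arcs and transitive triples, and an exhaustive search examines at most $N^{\Delta N}$ of them.

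Section 2 fixes notation and Section 3 reviews earlier work. Section 4 gives the construction, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Markov chain Monte Carlo algorithms

We identify a loopless digraph with its adjacency matrix. Its *marginals* are its row and column sums, and $|A-B|$ is the number of entries in which $A$ and $B$ differ. Two matrices are *compatible* if they have the same marginals, the same $M$ and the same $\tau$. The aim is to sample uniformly from the set $\Omega(A)$ of matrices compatible with $A$.

The *mixing time* of a chain is the number of iterations needed to come within total variation distance $1/4$ of stationarity from every starting state.

Our inputs will have $M(A)=0$, so we define penalties for that case.

*Definition 1*
A *penalised chain* for $A$ is a Markov chain on the matrices with the marginals of $A$ that has a stationary distribution of the form

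$$\pi(B)\propto g(M(B),\tau(B)),\qquad 0\le g(M,\tau)\le g(0,\tau). \tag{1}$$

Its *retention rate* is $\rho=\pi(\Omega(A))$, which we assume is positive.

Thus $\rho$ is the proportion of iterations kept at stationarity. The function $g$ may depend on $A$ in any way, and the chain need not be reversible. Examples include $g=\exp(-\beta_1M-\beta_2|\tau-\tau(A)|)$ for all $\beta_1,\beta_2\ge0$, and the weights that make all attainable values of $\tau$ equally likely.

Suppose the chain starts from $\pi$ conditioned on a set $\mathcal A$. Its law at every time is then at most $\pi/\pi(\mathcal A)$. For any set $\mathcal S$ disjoint from $\mathcal A$ we obtain the usual bottleneck bound

$$\Pr[\text{the chain visits }\mathcal S\text{ within }t\text{ iterations}]\le t\,\pi(\mathcal S)/\pi(\mathcal A). \tag{2}$$

## 3 Previous algorithms

### 3.1 Swaps and penalties

Rao *et al.* (1996) proved that tetrad and hexad swaps, which invert four and six entries, connect all matrices with given marginals. McDonald *et al.* (2007) added an exponential penalty on the error in $M$. Tao (2016) gave a 12-node example in which double tetrad swaps fail when $M$ is fixed exactly.

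Tabourier *et al.* (2011) proposed exchanging several edges at once when further constraints are imposed. Nishimura (2017) gave small undirected examples with fixed degrees and triangle count in which swaps of fewer than eight edges fail.

Three other results are related. Maximising $M$ for given marginals is NP-hard (Jiang *et al.*, 2015). Local chains mix exponentially slowly for certain dense exponential random graph models (Bhamidi *et al.*, 2011). Markov bases of three-way tables can be arbitrarily complicated (De Loera & Onn, 2006). We know of no earlier lower bound for fixed transitivity that holds at bounded degree and for all penalties.

### 3.2 The pointer algorithm

One iteration of Tao's algorithm, extended as in his Remark 1, runs as follows.

- Each 1 points to a uniformly random off-diagonal 0 in its column. Each off-diagonal 0 points to a uniformly random 1 in its row. The choices are independent, and an entry with no available target points to the diagonal.
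- The $N^2$ entries are used as seeds in a uniformly random order. From each seed, the pointers are followed until they reach the diagonal or a cycle.
- A new cycle is inverted. If the resulting matrix is compatible with the old one, it is returned. Otherwise the next seed is used.
- If the diagonal or a previously inverted cycle is reached, the old matrix is returned.

Tao's Theorem 2 shows that the transition probabilities are symmetric, and its proof does not depend on which statistics define compatibility. Hence the uniform distribution is stationary.

## 4 Proposed construction

We first build marginals for which the compatible matrices describe the actions of a chosen group on $n$ points. We then choose a group with two features. It has actions that cannot be changed gradually, and it has far more approximate actions than exact ones. The first feature limits coverage and the second forces rejection.

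### 4.1 Preliminaries

*Definition 2*
The *defect* $k(B)$ is the number of walks $x\to y\to z$ in $B$ for which $x\to z$ is absent. Walks with $z=x$ are included.

Counting walks of length two gives

$$\tau(B)=\sum_y d^-(y)d^+(y)-k(B). \tag{3}$$

So for fixed marginals, fixing $\tau$ is the same as fixing $k$. Also $k(B)=0$ exactly when $B$ is a strict partial order, with $x\to y$ read as $x<y$. If in-degrees and out-degrees are at most $\Delta$, each arc lies in at most $3\Delta$ transitive triples. For matrices with equal marginals this gives

$$|k(B)-k(B')|\le3\Delta\,|B-B'|. \tag{4}$$

Let $\Gamma$ be a finitely presented group. Choose a finite connected two-dimensional simplicial complex $K$ with fundamental group $\Gamma$, and order its vertices, edges and triangles by inclusion. For each edge $e$, add two maximal elements $e',e''$ that lie above $e$ and its endpoints only. Call the resulting order $Q$, and call the triangles and the added elements *caps*.

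Put $m=|Q|$ and $b=2m$. For a vertex or cap $s$, let $a_s<b$ be the number of edges comparable with it.

We form a partial order $P$ by replacing each vertex or cap $s$ with a chain $s_1<\dots<s_{w_s}$. Edges remain single elements. All elements of the chain for $s$ are comparable with the same number $C_s$ of other elements.

*Lemma 1*
The weights $w_s$ can be chosen as distinct positive multiples of $b$, with every cap weight divisible by every vertex weight, so that the following hold among the vertices and also among the caps.

1. The largest weight is less than twice the smallest.
2. If $\sum_s c_sw_s=\sum_{s\in I}w_s$ with integers $c_s\ge0$, then $c_s=1$ for $s\in I$ and $c_s=0$ otherwise.
3. If $w_s<w_t$, then $C_s<C_t$.

*Proof*
Let $z_i=b^{m+1}+b^i$ for $1\le i\le m$. These numbers satisfy part 1. If $\sum c_iz_i=\sum_{i\in I}z_i$, then $\sum c_i<2m=b$, and comparing digits in base $b$ gives part 2.

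Let $L=z_1\cdots z_m$ and give the caps distinct weights of the form $Lz_i$. These differ by at least $L$. At most $3z_m+3<L$ elements will lie below the chain of a cap, so part 3 holds for caps.

The number of elements above the chain of each vertex is now determined. List the vertices in nondecreasing order of this number and give them weights $z_1,z_2,\dots$. Then part 3 holds for vertices. □

Let $\Delta$ be the largest in-degree or out-degree of $P$. Call an element *low*, *middle* or *high* according as it comes from a vertex, an edge or a cap.

Every edge and cap lies above two vertices, and every edge and vertex lies below two caps. By part 1, low elements therefore have smaller in-degree than all other elements, and high elements have smaller out-degree than all other elements. By parts 2 and 3, distinct elements of $P$ have distinct degree pairs.

The order complex of $P$, whose simplices are the totally ordered subsets, has fundamental group $\Gamma$. Indeed, an element with a greatest element below it has a cone as its link, so deleting it preserves the homotopy type. Such deletions reduce $P$ to the face order of $K$, whose order complex is a subdivision of $K$.

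### 4.2 Recovering the order from its degrees

Let $nP$ be the disjoint union of $n$ copies of $P$, on the node set $P\times[n]$. The node $(p,x)$ has *type* $p$. A *relabelling* is a permutation of the nodes that preserves types. Constants in $O(\cdot)$ never depend on $n$.

*Definition 3*
A *lift* is a digraph given by permutations $\sigma_{pq}\in S_n$, one for each pair $p<q$ in $P$, with arcs $(p,x)\to(q,\sigma_{pq}x)$.

Every lift has the marginals of $nP$ and has $M=0$. The next lemma is a converse, and is the main combinatorial step.

*Lemma 2*
Every matrix $B$ with the marginals of $nP$ differs from some lift in $O(k(B))$ entries. In particular, if $k(B)=0$ then $B$ is a lift.

*Proof*
Write $k=k(B)$. Delete the central node of every walk counted by $k$. What remains is a partial order. Let $D(x)$ and $U(x)$ be the sets strictly below and above $x$ in this order.

Call a node *exceptional* if it has lost a neighbour. At each of the boundedly many stages below, we prove a property for all but $O(k)$ nodes and declare the others exceptional too. A node is *typical* if no exceptional node lies within distance 10 of it, ignoring directions. Since degrees are bounded, all but $O(k)$ nodes are typical at every stage. Near a typical node we may use the prescribed degrees and all earlier conclusions.

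*Step 1: the chains.* Let $v$ be a vertex and $1\le i<w_v$. Say that $x$ of type $v_i$ is *linked* to $y$ of type $v_{i+1}$ if

$$D(y)=D(x)\cup\{x\},\qquad U(x)=U(y)\cup\{y\}.$$

Links form a partial matching between these two types. We claim that it misses only $O(k)$ nodes. It suffices to show that every typical $y$ of type $v_{i+1}$ is matched. We use induction on increasing $i$ and, for fixed $i$, on decreasing $w_v$.

We have $|D(y)|=i$. A maximal node $x$ of $D(y)$ has in-degree less than $i$, so it is low, of some type $u_j$ with $j\le i$. Observe that $x$ cannot be linked to a node $x'\ne y$, since this would give $x<x'<y$. By induction, either $j=i$ or $j=w_u<i$.

Suppose the second case holds for every maximal $x$. Following links downwards shows that $D(y)$ is a disjoint union of complete chains, each of some length $w_u<i$. Then $i$ is a sum of at least two vertex weights. Since $i<w_v$, this contradicts Lemma 1(1).

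So some maximal $x$ has type $u_i$, and $D(y)=D(x)\cup\{x\}$ by counting. The inclusion $U(x)\supseteq U(y)\cup\{y\}$ gives $C_u\ge C_v$. If $u\ne v$, then $w_u>w_v$ by Lemma 1(3). By induction $x$ is then linked to a node of type $u_{i+1}$, which we have excluded. Hence $u=v$, the inclusion is an equality, and $x$ is linked to $y$.

Thus all but $O(k)$ low nodes lie in disjoint linked sequences of types $v_1,\dots,v_{w_v}$ with the prescribed degrees. Call these *$v$-strands*. No outside node lies below a node of such a strand, and an outside node above one of its nodes is above all of them.

The same argument with the order reversed puts all but $O(k)$ high nodes into *$f$-strands*, for caps $f$, with the reversed properties.

*Step 2: counting middle nodes.* A typical $v$-strand has $a_v+\sum_{f>v}w_f$ nodes above it. These consist of middle nodes and whole high strands. The number of middle nodes is therefore congruent to $a_v$ modulo $b$, and so is at least $a_v$.

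It follows that the number of pairs $x<y$ with $x$ low and $y$ middle is at least

$$n\sum_v a_vw_v-O(k)=n\sum_{e=uv}(w_u+w_v)-O(k).$$

But $n\sum_{e=uv}(w_u+w_v)$ is the total prescribed in-degree of the middle nodes. So, with $O(k)$ exceptions, each $v$-strand has exactly $a_v$ middle nodes above it, and each middle node has only low nodes below it.

Now reverse the order. With $O(k)$ exceptions, each $f$-strand has exactly $a_f$ middle nodes below it, and each middle node has only high nodes above it.

*Step 3: the types of adjacent strands.* The high strands above a typical $v$-strand have total size $\sum_{f>v}w_f$. By Lemma 1(2), there is exactly one of each type $f>v$ and no other. In the same way, the strands below a typical $f$-strand are exactly one of each type $v<f$. The neighbours of a typical node of type $e$ are exactly one strand of each type $v<e$ and one of each type $f>e$.

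*Step 4: the types of adjacent middle nodes.* Suppose a typical $v$-strand lies below two nodes of the same type $e$. Each of them lies below an $e'$-strand. Both $e'$-strands lie above the $v$-strand, so they coincide by Step 3. This contradicts $a_{e'}=1$. Hence the $a_v$ middle nodes above the $v$-strand are one of each type $e>v$.

Next suppose a typical $f$-strand lies above two nodes of type $e$, and take $v<e$. The $v$-strands below these two nodes coincide by Step 3, contrary to what we just proved. So the middle nodes below the $f$-strand are one of each type $e<f$.

We have shown that all but $O(k)$ nodes have exactly one neighbour of each comparable type, in the correct direction, and no other neighbours. The arcs between these nodes form partial matchings. Completing the matchings gives the required lift. □

### 4.3 Lifts and permutations

We use the standard correspondence between approximate coverings and approximate actions; see Chapman & Lubotzky (2023) for a general treatment.

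Fix a rooted spanning tree of the Hasse diagram of $P$. A lift is *normal* if $\sigma_{pq}$ is the identity on every tree arc. For any lift $B$, let $\lambda_p$ be the permutation obtained by following the tree from the root to $p$. Replacing $\sigma_{pq}$ by $\lambda_q^{-1}\sigma_{pq}\lambda_p$ gives a normal relabelling $B^*$ of $B$. Each normal lift arises from exactly $(n!)^{|P|-1}$ lifts.

The group $\Gamma$ has its edge-path presentation. This has a generator $g_{pq}$ for each non-tree arc and a relation $g_{qr}g_{pq}=g_{pr}$ for each $p<q<r$, where tree arcs stand for the identity. The defect of a lift is

$$k(B)=\sum_{p<q<r}\#\{x:\sigma_{qr}\sigma_{pq}x\ne\sigma_{pr}x\}. \tag{5}$$

So normal lifts of defect zero are precisely the actions of $\Gamma$ on $[n]$. By Lemma 2,

$$|\Omega(nP)|=(n!)^{|P|-1}\,|\mathrm{Hom}(\Gamma,S_n)|. \tag{6}$$

Now fix any finite presentation $\langle X\mid R\rangle$ of $\Gamma$. An *assignment* is a map $\phi:X\to S_n$, extended to words. Define its error, and the distance between two assignments, by

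$$\mathrm{err}(\phi)=\sum_{r\in R}\#\{x:\phi(r)x\ne x\},\qquad d(\phi,\phi')=\sum_{s\in X}\#\{x:\phi(s)x\ne\phi'(s)x\}.$$

Fix words expressing the generators of each presentation in those of the other. Evaluating them turns an assignment $\phi$ into a normal lift $B_\phi$. It also turns a lift $B$, through $B^*$, into an assignment $\phi_B$.

*Lemma 3*
For lifts $B,B'$ and assignments $\phi,\phi'$:

1. $\mathrm{err}(\phi_B)=O(k(B))$ and $k(B_\phi)=O(\mathrm{err}(\phi))$.
2. $d(\phi_B,\phi_{B'})=O(|B-B'|)$ and $|B_\phi-B_{\phi'}|=O(d(\phi,\phi'))$.
3. $d(\phi_{B_\phi},\phi)=O(\mathrm{err}(\phi))$ and $|B_{\phi_B}-B^*|=O(k(B))$.

*Proof*
Changing some permutations at $d$ points changes any fixed word in them at $O(d)$ points. This gives part 2.

A fixed word that is trivial in $\Gamma$ is a product of a fixed number of conjugates of relators and their inverses. It therefore moves $O(\mathrm{err}(\phi))$ points, or $O(k(B))$ points in the edge-path presentation. Apply this to the translated relators for part 1. For part 3, apply it to each generator times the inverse of its double translation. □

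### 4.4 Selection of the group

Let $\Lambda=\mathrm{SL}_3(\mathbb Z)$, with a finite presentation on a generating set $S$. This group has Kazhdan's property (T) (Bekka *et al.*, 2008). That is, there is $\kappa>0$ such that every vector $\xi$ in a unitary representation satisfies

$$\|\xi-\xi_0\|\le\kappa^{-1}\max_{s\in S}\|s\xi-\xi\|, \tag{7}$$

where $\xi_0$ is its projection onto the invariant vectors. Apply this to the indicator of a set $Y\subseteq[n]$ with $|Y|\ge n/2$. For any transitive action $\alpha$ we get

$$n-|Y|\le4\kappa^{-2}\max_{s\in S}|\alpha(s)Y\setminus Y|. \tag{8}$$

In the next two lemmas, limits are taken along an arbitrary sequence of instances, and $o(n)$ denotes a quantity whose ratio to $n$ tends to zero.

*Lemma 4*
Consider a sequence of transitive actions $\alpha$ of $\Lambda$ on $[n]$ and assignments $\phi:S\to S_n$, with $d(\alpha,\phi)\le\kappa^2n/200$ and $\mathrm{err}(\phi)=o(n)$. Then there are $\theta\in S_n$ with $d(\theta\alpha\theta^{-1},\phi)=o(n)$.

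This adapts the improvement argument of Kun (2016) and Kun & Thom (2019, Theorem 3.4). We need it for actions that are not almost free, so the Appendix gives a proof.

Next let $H$ be Houghton's group of permutations of $\{1,2,3\}\times\mathbb N$ that are eventually translations on each ray. It is finitely presented (Brown, 1987). Its finitely supported permutations form a locally finite normal subgroup with quotient $\mathbb Z^2$, so $H$ is amenable.

Let $z\in H$ be a product of two disjoint transpositions, and include it among the generators. It lies in an infinite simple subgroup, the finitary alternating group. Hence $z$ is trivial in every finite quotient of $H$.

Let $r$ be the total number of chosen generators of $\Lambda$ and of the free product $H*\mathbb Z$. Put $j=10(r+2)$ and define

$$G=\langle H*\mathbb Z,\ y_1,\dots,y_j\mid y_i^3=1,\ zy_iz=y_i^{-1}\rangle,\qquad \Gamma=\Lambda\times G.$$

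We present $\Gamma$ by the relators of its two factors and the commutators between their generators. From now on, $P$ is built from this $\Gamma$, and $\Omega=\Omega(nP)$.

In a finite quotient of $\Gamma$ we have $z=1$, which forces every $y_i=1$. On the other hand, $\Gamma$ maps onto a free group of rank two. Therefore

$$(n!)^2\le|\mathrm{Hom}(\Gamma,S_n)|\le n^{rn}. \tag{9}$$

Take $n=q^3-1$ with $q$ prime. Let $\alpha$ be the action in which $\Lambda$ permutes the nonzero vectors of $\mathbb F_q^3$, transitively, and $G$ acts trivially. Our input is

$$A=B_\alpha\in\Omega.$$

Let $\mathcal A$ be the set of its relabellings. Since degrees determine types, these are exactly the members of $\Omega$ isomorphic to $A$. We have $|\mathcal A|\le(n!)^{|P|}$, so (6) and (9) give

$$|\mathcal A|/|\Omega|\le1/n!. \tag{10}$$

Write $\mathrm{dist}(B)=\min_{A'\in\mathcal A}|B-A'|$.

*Lemma 5*
There is $\varepsilon_0>0$ with the following property. If a sequence of matrices $B$ with the marginals of $nP$ satisfies $\mathrm{dist}(B)\le\varepsilon_0n$ and $k(B)=o(n)$, then $\mathrm{dist}(B)=o(n)$. In particular, every $B\in\Omega\setminus\mathcal A$ has $\mathrm{dist}(B)>\varepsilon_0n$.

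*Proof*
By Lemma 2 and (4), after relabelling and changing $o(n)$ entries we may assume that $B$ is a lift with $|B-A|\le2\varepsilon_0n$. Put $\phi=\phi_B$. By Lemma 3, $\mathrm{err}(\phi)=o(n)$. The same lemma gives, for small enough $\varepsilon_0$,

$$d(\alpha,\phi)\le\min(\kappa^2/200,\ 1/2)\,n.$$

Lemma 4 provides a conjugate $\alpha'$ of $\alpha$ that agrees with $\phi$ on the generators in $S$, except at $o(n)$ points.

Let $y$ be a generator of $G$, and let $Y$ be the fixed set of $\phi(y)$. Since $\alpha(y)$ is the identity, $|Y|\ge n/2$. For $s\in S$, the permutations $\phi(y)$ and $\alpha'(s)$ commute at all but $o(n)$ points. Hence $|\alpha'(s)Y\setminus Y|=o(n)$, and (8) gives $n-|Y|=o(n)$.

Thus $d(\alpha',\phi)=o(n)$ over all the generators of $\Gamma$. By Lemma 3, $|B^*-B_{\alpha'}|=o(n)$, and $B_{\alpha'}$ is a relabelling of $A$. The last assertion follows by taking a constant sequence. □

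The next lemma shows that a small proportion of defects greatly increases the number of matrices. It builds on the known fact that an amenable group which is not residually finite has approximate actions far from exact ones (see Glebsky & Rivera, 2009).

*Lemma 6*
Let $\delta>0$, and let $n$ be sufficiently large in terms of $\delta$. For every integer $k$ with $\delta n\le k\le n/2$, at least $n^n|\Omega|$ lifts have defect exactly $k$.

*Proof*
Let $\eta>0$ be a small constant. By amenability, $H$ has nonempty finite subsets $F$ that are as nearly invariant as we wish under left multiplication by the generators. Replacing $F$ by $F\cup zF$, we may assume $zF=F$.

Let each generator act on $F$ by left multiplication where possible, and extend it arbitrarily to a permutation. For a suitable $F$, the total error on the relators of $H$ is at most $\eta|F|$. The element $z$ acts as an involution without fixed points.

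Take disjoint copies of $F$ that fill $[n']$, where $n/3\le n'\le n/2$ and $6\mid n'$. Let $\Lambda$ and the free factor $\mathbb Z$ act trivially, and let every generator fix the points beyond $n'$.

Choose $Y\subset[n']$ containing one point from each orbit of $z$. Let $\sigma$ be any permutation of $Y$ whose cycles all have length three. The permutation equal to $\sigma$ on $Y$ and to $z\sigma^{-1}z$ on $zY$ satisfies the relations for $y_i$ exactly. The number of choices of $\sigma$ is

$$\frac{(n'/2)!}{3^{n'/6}\,(n'/6)!}=n^{(1/3+o(1))n'}\ge n^{n/10}.$$

Choosing the $y_i$ independently gives at least $n^{(r+2)n}$ assignments $\phi$, each with error at most $\eta n$.

By Lemma 3(3), at most $n^{O(\eta n)}$ of these give the same lift. For small $\eta$, we therefore have at least $n^{(r+1)n}$ normal lifts $B_\phi$, each with defect at most $\delta n/2$. In each of them, the indices beyond $n'$ carry at least $n/2$ spare copies of $P$.

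We use the spare copies to raise the defect to exactly $k$. Take an edge $e=uv$ and the cap $f=e'$. Consider the three arcs from $u_1$, $v_1$ and $e$ to the top of the chain for $f$. None is in the Hasse diagram, so none is a tree arc. They lie in

$$t_1=w_u+w_f-1,\qquad t_2=w_v+w_f-1,\qquad t_3=w_u+w_v+w_f-1$$

transitive triples respectively. A common divisor of these numbers divides both $w_u$ and $w_f-1$. Since $w_u\mid w_f$, it equals 1.

The integer $k-k(B_\phi)\ge\delta n/2$ is large, so it equals $\sum_i\ell_it_i$ for some integers $\ell_i\ge2$. As $\sum_i\ell_i\le n/2$, we can choose disjoint sets of $\ell_i$ spare indices. On the $i$th arc, replace the identity on the $i$th set by a cycle. By (5), the defect becomes exactly $k$.

The lifts remain normal and distinct. Relabelling multiplies their number by $(n!)^{|P|-1}$, and the lemma follows from (6) and (9). □

## 5 Lower bounds

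Given a large $N$, take the largest $n=q^3-1$ with $q$ prime and $|P|n\le N$. Bertrand's postulate gives $N\le9|P|n$. Add isolated nodes to $A$ until it has $N$ nodes. They stay isolated in every matrix with the same marginals, so Section 4 applies unchanged.

This input has $M(A)=0$ and degrees at most the absolute constant $\Delta$. By (10), a proportion at most $1/n!$ of its compatible matrices are isomorphic to it. Below, $c>0$ is a sufficiently small absolute constant and $N$ is sufficiently large.

### 5.1 The size of moves

Let $\varepsilon=\min(\varepsilon_0,1/(6\Delta))$. Let $\mathcal S$ be the set of matrices $B$ with the marginals of $A$ and

$$\varepsilon n/2<\mathrm{dist}(B)\le\varepsilon n.$$

By Lemma 5, no sequence of such matrices has $k(B)=o(n)$. Together with (4), this gives a constant $\delta>0$ such that

$$\delta n\le k(B)\le n/2\qquad\text{for all }B\in\mathcal S. \tag{11}$$

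*Theorem 1*
Let $B_0,\dots,B_t$ have the marginals of $A$, with $B_0\in\mathcal A$ and $B_t\in\Omega\setminus\mathcal A$. Then either $|B_{i+1}-B_i|>cN$ for some $i$, or $\tau(B_i)<\tau(A)-cN$ for some $i$.

*Proof*
Choose $c$ so that $cN<\min(\varepsilon/2,\delta)\,n$. By Lemma 5, $\mathrm{dist}(B_t)>\varepsilon n$. If every step inverts at most $cN$ entries, the sequence must visit $\mathcal S$. The result follows from (11) and (3). □

*Remark 1*
Disconnection is not confined to the largest possible value of $\tau$. In both $A$ and $nP$, compose the same $\sigma_{pq}$ with an $\ell$-cycle, where $2\le\ell\le cN/(6\Delta)$. By (5), the two resulting matrices are compatible and have positive defect. By Theorem 1, moves of at most $cN$ entries cannot join them through compatible matrices.

### 5.2 Rejection and coverage

A barrier in $\tau$ does not by itself defeat a penalised chain, since the weights could be tuned to make the barrier cheap. Lemma 6 shows that any such tuning gives far more weight to other invalid matrices.

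*Theorem 2*
Consider any penalised chain for $A$ with retention rate $\rho$ whose steps invert at most $cN$ entries. Start it from a uniformly random relabelling of $A$. The probability that it visits a compatible matrix not isomorphic to $A$ within $t$ iterations is at most

$$t\,N^{-cN}/\rho.$$

*Proof*
As in Theorem 1, the chain must first visit $\mathcal S$. Let $B\in\mathcal S$. By (11) and Lemma 6, at least $n^n|\Omega|$ lifts have the same transitivity as $B$. They have $M=0$, so by (1) each has probability at least $\pi(B)$. Hence

$$\pi(B)\le\frac1{n^n|\Omega|}.$$

Since $\varepsilon\le1/6$, we also have $|\mathcal S|\le|\mathcal A|(N^2+1)^{\varepsilon n}\le|\mathcal A|\,n^{n/2}$. Finally, $\pi$ is constant on $\Omega$, so $\pi(\mathcal A)=\rho|\mathcal A|/|\Omega|$. Therefore

$$\pi(\mathcal S)/\pi(\mathcal A)\le n^{-n/2}/\rho\le N^{-cN}/\rho,$$

and (2) completes the proof. □

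Thus either $\rho\le N^{-cN/2}$, or with probability tending to one every matrix retained in the first $N^{cN/4}$ iterations is isomorphic to the input. If the transition rule is invariant under relabelling, the same holds when the chain starts from $A$ itself.

### 5.3 The pointer algorithm

Tao's algorithm can make moves of linear size, so Theorem 2 does not apply to it. We show that such moves almost never succeed.

*Theorem 3*
Started from $A$, the algorithm of Section 3.2 leaves $\mathcal A$ within $t$ iterations with probability at most $tN^{-cN}$. On every $N$-node input with degrees at most $\Delta$, its mixing time is at most $2\Delta N^{4\Delta N+1}$. Its worst-case mixing time on these inputs is therefore $N^{\Theta(N)}$.

*Proof*
For the lower bound, let $A'\in\mathcal A$ and $B\in\Omega\setminus\mathcal A$. Suppose $B$ removes $h$ arcs of $A'$ and adds $h$ new arcs. By Lemma 5, $\varepsilon_0n/2<h\le\Delta N$.

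For the algorithm to move from $A'$ to $B$, each removed 1 must point to one of the at most $\Delta$ new arcs in its column. The transition probability is thus at most

$$\left(\frac{\Delta}{N-1-\Delta}\right)^h\le(2\Delta/N)^h. \tag{12}$$

We now count the possible $B$ for a given $h$. Every arc of $P$ has an end in a chain of length at least three, so it lies in a transitive triple. The same holds in $B$, which is a lift of defect zero. Fix one such triple for each new arc.

Mark the new arcs independently with probability $1/2$. Let $J$ consist of the marked arcs whose two partners in the chosen triple are unmarked. The expected size of $J$ is at least $h/8$, so some marking gives $|J|\ge h/8$.

To specify $B\setminus J$, we give the retained arcs of $A'$, the number of other arcs leaving each node, and the heads of those other arcs. There are at most $2^{\Delta N}(\Delta+1)^NN^{7h/8}$ choices.

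Each arc of $J$ joins the ends of a path of length two in $B\setminus J$, ignoring directions. This leaves at most $2^{4\Delta^2N}$ choices for $J$.

Multiplying by (12) and summing over $h$, the probability of leaving $\mathcal A$ in one iteration is at most

$$e^{O(N)}N^{-\varepsilon_0n/16}\le N^{-cN}.$$

This proves the first assertion. With (10), it shows that the mixing time is at least $N^{cN}/2$.

For the upper bound, take any two compatible matrices with degrees at most $\Delta$. They differ in $2h$ entries, where $h\le\Delta N$. In each column, match the 1s to be removed with the 0s to be filled. In each row, match the 0s to be filled with the 1s to be removed. These matchings are admissible pointers, and they split the difference into at most $h/2$ cycles.

List the cycles in any order, and cut the list whenever inverting the cycles so far gives a compatible matrix. Each piece can be carried out in one iteration. Each required pointer has probability at least $1/N$, and each required seed has conditional probability at least $1/N^2$. So the whole sequence has probability at least $N^{-3h}$.

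An iteration leaves the matrix unchanged with probability at least $1/N$, because its first seed may be diagonal. Hence every $\Delta N$-step transition probability is at least $N^{-4\Delta N}$. After $2N^{4\Delta N}$ such blocks, the total variation distance from uniform is at most $e^{-2}<1/4$. □

*Remark 2*
By (3), the set $\Omega$ is unchanged if the constraint on $M$ is dropped. It is also unchanged if star counts or the whole triad census are fixed, since the degrees determine these in a partial order. Theorems 1 and 3 therefore cover those versions of the problem too.

## 6 Conclusion

Fixing the degrees and the transitivity can force a sparse digraph to be a covering of an arbitrary finite connected two-dimensional complex. For a suitable complex, no combination of sublinear moves and sublinear errors in transitivity reaches all valid graphs. No penalty of the form (1) removes the trade-off between rejection and coverage for such moves. Tao's algorithm remains irreducible, but its worst-case mixing time matches exhaustive search up to a constant factor in the exponent.

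These are worst-case results, and they do not show that the algorithms fail on observed social networks. The constant $\Delta$ is very large, and the transitivity is at or near its maximum. It would be useful to know the smallest degree at which a linear barrier appears, and whether one appears for undirected graphs with a fixed number of triangles. Our bounds also leave open samplers that vary the marginals or use penalties based on other statistics.

## A Proof of Lemma 4

It suffices to show that every subsequence has a further subsequence on which the conclusion holds.

The free group on $S$ acts on $[n]^2$ by $w(x,y)=(\alpha(w)x,\phi(w)y)$. It therefore acts isometrically on $n\times n$ matrices with the norm $\|f\|^2=n^{-1}\sum_{x,y}|f(x,y)|^2$. Let $I$ be the identity matrix, and put

$$\chi(w)=\langle wI,I\rangle=n^{-1}\#\{x:\alpha(w)x=\phi(w)x\}.$$

Pass to a subsequence on which $\chi(w)$ converges for every word $w$. The limit is positive definite. Since $\mathrm{err}(\phi)=o(n)$, it depends only on the image of $w$ in $\Lambda$. By the Gelfand–Naimark–Segal construction, it equals $\langle w\xi,\xi\rangle$ for a unit vector $\xi$ in a unitary representation of $\Lambda$.

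For $s\in S$ we have $\|s\xi-\xi\|^2\le\kappa^2/100$, so (7) gives $\|\xi-\xi_0\|\le1/10$. The vector $\xi_0$ lies in the closed convex hull of the orbit of $\xi$. Indeed, the unique shortest vector in that hull is invariant and has the same invariant projection as $\xi$.

Fix $0<\zeta<1/20$, and choose a finite convex combination $\sum_w\mu_w\,w\xi$ at distance less than $\zeta$ from $\xi_0$. The matrix $Z=\sum_w\mu_w\,wI$ is doubly stochastic. The two norms below depend on only finitely many values of $\chi$. So far enough along the subsequence,

$$\|Z-I\|<3/20,\qquad\|sZ-Z\|<2\zeta\quad(s\in S). \tag{A1}$$

For $1/2\le t\le3/4$, let $E_t=\{(x,y):Z(x,y)>t\}$. This set has at most one entry in each row and column. By (A1), at most $16(3/20)^2n<n/2$ diagonal entries of $Z$ are at most $3/4$. Hence $n/2\le|E_t|\le n$. The Cauchy–Schwarz inequality gives

$$\int_{1/2}^{3/4}|sE_t\setminus E_t|\,dt\le\sum_{a\in sE_{1/2}}|(sZ)(a)-Z(a)|\le n\|sZ-Z\|<2\zeta n.$$

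So some $E=E_t$ satisfies $\sum_{s\in S}|sE\setminus E|\le8|S|\zeta n$.

Write $E=\{(x,\theta x):x\in Y\}$, where $|Y|\ge n/2$, and extend $\theta$ to a permutation of $[n]$. If $x\in Y$ and $s(x,\theta x)\in E$, then $\alpha(s)x\in Y$ and $\theta\alpha(s)x=\phi(s)\theta x$. In particular $|\alpha(s)Y\setminus Y|\le8|S|\zeta n$, so (8) gives $n-|Y|=O(\zeta n)$.

It follows that $d(\theta\alpha\theta^{-1},\phi)=O(\zeta n)$. Since $\zeta$ was arbitrary, the lemma follows. □
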